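# Employer Concentration and the Law of One Price in Random Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the salaries of $k$ interchangeable workers inside an otherwise arbitrary many-to-one market with transferable utility. Their match-specific productivities are independent and bounded above, and the shortfalls from the bound have hazard rates bounded away from zero. We show that salary dispersion is governed by $H$, the Herfindahl index of these workers' employers. For arbitrary production functions, if no firm employs more than a tenth of the group, the mean salary gap is $O(H+1/k)$ in probability, uniformly over the core. With gross substitutes and standard exponential shortfalls, the expected mean gap in the worker-optimal allocation equals the expected Herfindahl index to within $4/k$. With gross substitutes and i.i.d. bounded noise of continuous positive density, the mean gap vanishes throughout the core if and only if $H$ vanishes. The method also proves a conjecture of Hassidim and Romm: in a balanced assignment game with standard exponential productivities, firm-optimal salaries total $n\log\log n+O(n)$ with high probability.

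## 1 Introduction

Competition is supposed to equalize the pay of workers who can do the same job. Hassidim and Romm (2014) showed that this prediction can survive idiosyncratic differences in how well workers fit firms. In an assignment game with i.i.d. bounded productivities, all core salaries are nearly equal. Their benchmark is fully symmetric: all firms are alike, all workers are alike, and each firm has one position. They offered it as a way to examine sources of wage inequality, and asked what happens with interacting qualities and with unbounded noise.

This paper identifies the feature of the benchmark that produces one price. We fix a group of $k$ interchangeable workers and place it in a general job market. The market may contain any number of firms and other workers, with any fixed costs, capacities and complementarities. Each member's productivity at each firm falls short of its ceiling by an independent random amount, with hazard rate at least $\gamma$. Let $s_i$ be the fraction of the group employed by firm $i$, and let $v_j$ be the salary of member $j$. We compare

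$$
\Delta=\frac1{k^2}\sum_{j,l}|v_j-v_l| \qquad\text{and}\qquad H=\sum_i s_i^2 ,
$$

Gini's mean difference of salaries and the Herfindahl index of employers.

Our first result holds for all production functions and all core allocations, provided that the largest share $s$ is at most $1/10$. In probability, $\Delta=O((H+1/k)/\gamma)$, and the largest salary gap is $O(s\log k/\gamma)$. The constants are absolute. In particular, they do not depend on the size of the surrounding market.

Our second result is an approximate identity. If workers are gross substitutes and shortfalls are exponential with rate $\gamma$, then in the worker-optimal allocation

$$
\bigl|\,\gamma\,\mathbb E\Delta-\mathbb E H\,\bigr|\le \frac4k .
$$

Up to this error, technology, imbalance and competition from other workers affect expected dispersion only through concentration. A weighted version holds for other shortfall distributions. For bounded noise with a continuous positive density, it shows that under gross substitutes vanishing concentration is necessary and sufficient for the mean gap to vanish throughout the core.

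The main difficulty is selection. The firms that hire from the group are chosen, on the basis of the noise, from an arbitrarily large pool. Their productivities are therefore not an independent sample, and a union bound over possible employers would depend on the size of the pool. We use instead the fact that an efficient assignment stays efficient when unused matches get worse. The same device proves the $\Theta(n\log\log n)$ conjecture of Hassidim and Romm for balanced markets with exponential productivities, with leading constant one.

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 prove the two main theorems. Section 6 gives applications, and Section 7 concludes.

## 2 Related Work

The core of the assignment game was described by Shapley and Shubik (1971). Kelso and Crawford (1982) introduced the many-to-one model, and Gul and Stacchetti (1999) studied its extreme prices.

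The closest work is Hassidim and Romm (2014), who bound salary gaps by $O(\log^2 n/n)$ in the i.i.d. one-to-one market. We borrow their graph in which workers point to their employers. A later version (Romm and Hassidim, 2015) adds human capital and firm quality to the assignment game, including a complementary specification. For the i.i.d. market the order $\log n/n$ is not new. It goes back to the analysis of dual variables by Frieze and Sorkin (2007). Kanoria, Saban and Sethuraman (2018) bound the size of the core with a fixed number of types and noise that depends only on the partner's type. Ashlagi, Kanoria and Leshno (2017) study imbalance without transfers. None of these papers treats general technologies or firms with many employees.

The Herfindahl index is widely used to study market power and wage levels (Azar, Marinescu and Steinbaum, 2022; Berger, Herkenhoff and Mongey, 2022). Here firms take salaries as given, and the index measures dispersion. With constant returns and exponential shortfalls, our market decouples into independent copies of the exponomial choice model (Alptekinoğlu and Semple, 2016).

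Several techniques come from elsewhere. Karp (1987) and Dyer, Frieze and McDiarmid (1986) control random linear programs by conditioning on an optimal basis. Claim 2 below is a form of the sampling argument of Clarkson and Shor (1989), and is close to the bounds for stable compression schemes of Bousquet et al. (2020). Deleting a maximal non-expanding set is standard in the theory of expanders. Janson and Sorkin (2013) integrate one cost against its threshold to obtain identities for VCG payments, and we use that step in Section 5.

## 3 Model and Notation

There are finite sets of firms $F$ and workers $W$. A group $K\subseteq W$ of $k\ge2$ **members** is fixed in advance. If firm $i$ hires $S\subseteq W$, its output is

$$
f_i(S)-\sum_{j\in S\cap K}c_{ij}.
$$

Here $f_i:2^W\to\mathbb R\cup\{-\infty\}$ satisfies $f_i(\emptyset)=0$. The **shortfalls** $c_{ij}\ge0$ are independent, and for some $\gamma>0$,

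$$
\Pr(c_{ij}\ge x)\le e^{-\gamma x}\qquad(x\ge0). \tag{1}
$$

For example, (1) holds if $c_{ij}=1-\varepsilon_{ij}$ and $\varepsilon_{ij}$ has density at least $\gamma$ on its support $[0,1]$. Other independent randomness can be absorbed into the $f_i$ by conditioning.

Members are interchangeable up to an error $\eta\ge0$:

$$
f_i(S\cup\{l\})\ge f_i(S\cup\{j\})-\eta\qquad\text{for all } i,\ S \text{ and } j,l\in K\setminus S .
$$

An **assignment** $\mu$ gives the firms disjoint sets $\mu(i)\subseteq W$. We write $\mu(j)$ for the employer of $j$. A **core allocation** is an assignment with salaries $v\in\mathbb R_+^W$ such that unemployed workers get zero and each $\mu(i)$ maximizes firm $i$'s output less salaries.

A core assignment is efficient, meaning that it maximizes total output, and core salaries support every efficient assignment. We may therefore let $\mu$ always denote the first efficient assignment in a fixed ordering. With complementarities the core may be empty, and statements about all core allocations are then vacuous.

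Put

$$
T_i=\mu(i)\cap K,\quad q_i=|T_i|,\quad s_i=q_i/k,\quad s=\max_i s_i,\quad H=\sum_i s_i^2,
$$

and $\Delta(v)=k^{-2}\sum_{j,l\in K}|v_j-v_l|$. Firm $i$ is **active** if $q_i\ge1$. The entry $c_{ij}$ is **used** if $j\in T_i$.

We rely on two observations. First, raising unused entries does not change $\mu$, because its output stays the same and no other assignment improves. Second, in the core no firm gains by replacing one member with another, so

$$
v_j\le v_l+\eta+c_{il}\qquad\text{for } j\in T_i,\ l\in K\setminus T_i. \tag{2}
$$

Throughout, $C$ denotes an absolute constant and $x^+=\max(x,0)$.

## 4 A law of one price for arbitrary technologies

**Theorem 1.** *For every market of Section 3 and every $t\ge1$, the following holds with probability at least $1-6e^{-t}$. If $s\le1/10$, then every core allocation satisfies*

1. $\displaystyle \Delta(v)\le C\Bigl(\eta+\frac{H+t/k}{\gamma}\Bigr)$, *and*
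2. $\displaystyle \max_{j,l\in K}|v_j-v_l|\le C\Bigl(\eta\log k+\frac{s(\log k+t)}{\gamma}\Bigr)$.

We begin with the tool that handles selection. Let $c=(c_e)$ be any finite family of independent real random variables, and put $\Lambda_e(x)=-\log\Pr(c_e\ge x)$. Fix a set $\mathcal A$ of indices. Consider an **outcome** $\omega=\omega(c)$ that determines an integer $\kappa$ and **bounds** $(b_e)_{e\in\mathcal A}$. Assume that for every $c$:

- $c_e\ge b_e$ for all $e\in\mathcal A$;
- there is a **certificate** $\mathcal D\subseteq\mathcal A$ with $|\mathcal D|\le\kappa$, such that raising entries in $\mathcal A\setminus\mathcal D$ within their ranges leaves $\omega$ unchanged.

Let $L=\sum_{e\in\mathcal A}\Lambda_e(b_e)$.

**Claim 2.** *We have $\mathbb E[2^{-\kappa}e^{L/2}]\le1$. In the market of Section 3, if $\mathcal A$ is the row of firm $i$ and $\omega$ includes $\mu$, then also*

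$$
\mathbb E\bigl[2^{-\kappa}e^{L/2};\,q_i\ge1\bigr]\le\Pr(q_i\ge1).
$$

*Proof.* Write $c_e=Q_e(\min(\xi'_e,\xi''_e))$, where the $\xi$'s are independent standard exponentials and $Q_e$ is nondecreasing. For $e\in\mathcal A$ put $c'_e=Q_e(\xi'_e)$ and $c''_e=Q_e(\xi''_e)$. Put $c'_e=c_e$ outside $\mathcal A$. Then $c',c''\ge c$, the two families are independent, and $\Pr(c''_e\ge x)=e^{-\Lambda_e(x)/2}$.

Given all the minima, independent fair coins decide which variable attains each one. Thus $c'=c$ on the certificate with conditional probability at least $2^{-\kappa}$. In that case $\omega':=\omega(c')$ equals $\omega$, and $c''_e\ge b_e(\omega')$ for all $e\in\mathcal A$. For any function $\phi\ge0$ it follows that

$$
\mathbb E\bigl[\phi(\omega)2^{-\kappa}e^{L/2}\bigr]
\le \mathbb E\bigl[\phi(\omega')e^{L(\omega')/2};\ c''_e\ge b_e(\omega')\ \forall e\in\mathcal A\bigr]
\le \mathbb E\,\phi(\omega').
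$$

The last step integrates over $c''$. Taking $\phi=1$ gives the first assertion. For the second, let $\phi$ indicate that $i$ is active. A firm that is inactive under $c$ stays inactive when its row is raised, so $\mathbb E\phi(\omega')\le\Pr(q_i\ge1)$. ∎

Since $\sum_i\Pr(q_i\ge1)\le k$, the second assertion can be summed over any number of firms. In this section all bounds are nonnegative, and unspecified bounds are zero. By (1), $L\ge\gamma\sum_e b_e$.

Let $R=(5k+2t)/\gamma$. For $B\subseteq K$, let $I_j(B)$ be the set of firms that employ a member of $B$ and do not employ $j$.

**Claim 3.** *With probability at least $1-2e^{-t}$, every $B\subseteq K$ satisfies*

$$
\sum_{i\text{ active}}|B\setminus T_i|\min_{l\in B\setminus T_i}c_{il}\le R, \tag{3}
$$

$$
\sum_{j\in K}|I_j(B)|\min_{i\in I_j(B)}c_{ij}\le R, \tag{4}
$$

*where terms with an empty minimum are omitted.*

*Proof.* Fix $B$ and one of the two sums. Let $\mathcal A$ contain all entries, and let the outcome consist of $\mu$ and the minima in the sum. The used entries, together with one minimizer for each term, form a certificate of size at most $2k$. Each minimum bounds all the entries over which it is taken, and these sets of entries are disjoint.

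By Claim 2 and Markov's inequality, the sum exceeds $R$ with probability at most $4^ke^{-\gamma R/2}$. There are $2\cdot2^k$ choices of set and sum, and $8<e^{5/2}$. ∎

Call a firm **large** if $q_i>10kH$. Let $K_1$ be the set of members employed by large firms, and let $K_0=K\setminus K_1$. Since $\sum_iq_i^2=k^2H$, we have $|K_1|\le k/10$. The next claim finds a distinct, inexpensive replacement for each member of $K_1$.

**Claim 4.** *With probability at least $1-2e^{-t}$, there is an injection $\pi:K_1\to K_0$ with*

$$
\sum_{j\in K_1}c_{\mu(j)\pi(j)}\le(5kH+3t)/\gamma .
$$

*Proof.* Take the large firms in a fixed order. Firm $i$ picks the $q_i$ members of $K_0$ with the lowest $c_{il}$ among those not yet picked, breaking ties in a fixed order. These picks define $\pi$. Let $m_i$ be the largest shortfall that $i$ picks.

Apply Claim 2 to row $i$. The outcome is $\mu$ together with, if $i$ is large, $m_i$ and the picks made up to and including its turn. The used and picked entries of the row form a certificate of size at most $2q_i$. At least $0.8k$ members of $K_0$ remain unpicked, and each has $c_{il}\ge m_i$. Hence

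$$
\mathbb E\sum_{i\text{ large}}4^{-q_i}e^{0.4\gamma km_i}\le k .
$$

Put $\zeta_i=0.4\gamma km_i-2q_i$. Since $qe^{-2q}\le4^{-q}$, we get $\mathbb E\sum_{i\text{ large}}s_ie^{\zeta_i}\le1$. The weights $s_i$ sum to at most one, so Jensen's inequality gives

$$
\mathbb E\exp\Bigl(\sum_{i\text{ large}}s_i\zeta_i\Bigr)\le2 .
$$

With probability at least $1-2e^{-t}$ the exponent is at most $t$. In that case $0.4\gamma\sum_{i\text{ large}} q_im_i\le2kH+t$. ∎

For the largest gap we use a directed graph on the members and the active firms. An employed member points to her employer, with length zero. An active firm $i$ points to each $l\in K\setminus T_i$, with length $\eta+c_{il}$. An unemployed member points to every other member, with length zero.

If $s\le1/10$, this graph is strongly connected. Let $d$ be its distance function. By (2), every core allocation satisfies

$$
v_j-v_l\le d(j,l)\qquad(j,l\in K). \tag{5}
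$$

**Claim 5.** *With probability at least $1-2e^{-t}$, if $s\le1/10$, then for all $r,j\in K$ and all active $i$,*

$$
\sum_{l\in K\setminus T_i}\bigl(d(i,r)-d(l,r)-\eta\bigr)^+\le\frac2\gamma\,(q_i+1+2\log k+t), \tag{6}
$$

$$
\sum_{i'\in I_j(K)}\bigl(d(r,j)-d(r,i')-\eta\bigr)^+\le\frac2\gamma\,(2+2\log k+t). \tag{7}
$$

*Proof.* In both applications of Claim 2 below, if $s>1/10$ we record only $\mu$ and use zero bounds.

For (6), fix $i$ and $r$, and let $\mathcal A$ be row $i$. Record $\mu$ and all distances to $r$. A tree of shortest paths into $r$ has at most one arc leaving $i$. The entry of that arc and the used entries of the row form a certificate, so $\kappa=q_i+1$ suffices. By the triangle inequality, the summands in (6) are valid bounds. Thus the probability that $i$ is active and (6) fails is at most $k^{-2}e^{-t}\Pr(q_i\ge1)$. Summing over $i$ and $r$ gives at most $e^{-t}$.

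For (7), fix $r$ and $j$, and let $\mathcal A$ be column $j$. Record $\mu$ and all distances from $r$. A tree of shortest paths out of $r$ has at most one arc entering $j$, and the column has at most one used entry. So $\kappa=2$ suffices. The summands are again valid bounds, and (7) fails with probability at most $k^{-2}e^{-t}$. Sum over $r$ and $j$. ∎

*Proof of Theorem 1.* Assume the conclusions of Claims 3–5. If $s=0$, all members earn zero. So let $0<s\le1/10$, which implies $s\ge1/k$.

*Part 1.* Fix core salaries $v$, and let $\theta$ be a median salary in $K$.

Apply (3) to $B=\{l\in K:v_l\le\theta\}$, for which $|B\setminus T_i|\ge0.4k$. Firms that are not large have at most $10kH$ members, and unemployed members earn zero. So (2) gives

$$
\sum_{j\in K_0}(v_j-\theta)^+\le k\eta+25HR .
$$

By (2) and Claim 4,

$$
\sum_{j\in K_1}(v_j-\theta)^+\le\sum_{j\in K_0}(v_j-\theta)^++k\eta+(5kH+3t)/\gamma .
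$$

Salaries below the median exist only if $\theta>0$. In that case take $B=\{l\in K_0:v_l\ge\theta\}$. This set has at least $0.4k$ members, all employed. They have at least $\max(4,\,0.04/H)$ employers, so $|I_j(B)|\ge1/(50H)$ for every $j$. For $i\in I_j(B)$, inequality (2) gives $\theta\le v_j+\eta+c_{ij}$. By (4),

$$
\sum_{j\in K}(\theta-v_j)^+\le k\eta+50HR .
$$

Now use $\Delta(v)\le\frac2k\sum_{j\in K}|v_j-\theta|$ and $HR\le(5kH+2t)/\gamma$.

*Part 2.* By (5), it suffices to bound distances between members. Put $\ell=\eta+50sR/k$. For $A\subseteq K$, let $N(A)$ be the set of members at distance at most $\ell$ from some member of $A$.

We first show that

$$
|A|\ge k/5\quad\Longrightarrow\quad|N(A)|>4k/5. \tag{8}
$$

This is clear if $A$ contains an unemployed member. Otherwise $A$ has at least $1/(5s)$ employers. Any $B\subseteq K$ with $|B|\ge k/5$ has $|B\setminus T_i|\ge k/10$. By (3), one of these employers has an arc into $B$ of length at most $\ell$. So $N(A)$ meets every such $B$, proving (8). The same argument proves (8) with directions reversed.

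Choose a largest set $Z\subseteq K$ with $|Z|\le2k/5$ and $|N(Z)|\le2|Z|$. By (8), $|Z|<k/5$. If $Y\subseteq K\setminus Z$ is nonempty and $|Y|<k/5$, maximality gives $|N(Y\cup Z)|>2|Y|+2|Z|$. Hence $|N(Y)\setminus Z|>2|Y|$. Starting from any member outside $Z$, we therefore reach $k/5$ members in at most $\log_2k$ steps.

Define $Z'$ in the same way for the reversed direction. Joining the forward and backward sets by (8), we obtain

$$
d(j,r)\le D_0:=(2\log_2k+1)\ell\qquad\text{for } j\notin Z,\ r\notin Z'.
$$

It remains to remove the exceptional sets. Let $j$ be any member and let $r\notin Z'$. If $j$ is unemployed, then $d(j,r)=0$. Otherwise let $i=\mu(j)$. At least $0.7k$ members lie outside $Z\cup T_i$, so (6) gives

$$
d(j,r)\le D_1:=D_0+\eta+\frac{3(sk+1+2\log k+t)}{\gamma k}.
$$

Finally, let $r$ and $j$ be any members. If some member outside $Z'$ is unemployed, then $d(r,j)\le D_1$. Otherwise the members outside $Z'$ have at least $0.8/s-1\ge0.7/s$ employers that do not employ $j$. Each is within distance $D_1$ from $r$. By (7),

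$$
d(r,j)\le D_1+\eta+\frac{3s(2+2\log k+t)}{\gamma}.
$$

Since $1/k\le s$ and $(t/k)\log k\le t$, this is the required bound. ∎

## 5 Dispersion equals concentration

In this section $\eta=0$ and each $f_i$ has the gross substitutes property, which we use in its form as $M^\natural$-concavity (Fujishige and Yang, 2003). The core is then nonempty and has a greatest salary vector $\bar v$, the worker-optimal one (Kelso and Crawford, 1982; Gul and Stacchetti, 1999; Murota, 2003, Chapter 11).

The shortfalls are now i.i.d., with a density $p$ that is positive on an interval $[0,\bar c)$, where $\bar c\le\infty$, and zero elsewhere. On this interval we assume that the inverse hazard rate satisfies

$$
\rho(x):=\frac{\Pr(c_{ij}>x)}{p(x)}\le\frac1\gamma .
$$

This implies (1). Define a weighted Herfindahl index by summing over ordered pairs of colleagues:

$$
H_\rho=\frac1{k^2}\sum_i\ \sum_{j,l\in T_i,\ j\ne l}\rho\bigl(\max(c_{ij},c_{il})\bigr).
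$$

**Theorem 6.** *Under the assumptions of this section,*

$$
0\le\mathbb E\Delta(\bar v)-\mathbb EH_\rho\le\frac4{\gamma k}.
$$

*In particular, if the shortfalls are exponential with rate $\gamma$, then $|\gamma\,\mathbb E\Delta(\bar v)-\mathbb EH|\le4/k$.*

No restriction on the shares is needed here.

We recall the discrete convex analysis that the proof uses (Murota, 2003, Chapter 6). Let $e_a$ denote a unit vector, with $e_0=0$. A function $h:\mathbb Z^V\to\mathbb R\cup\{-\infty\}$ with finite nonempty domain is $M^\natural$-concave if the following holds. For $x,y$ in the domain and $a$ with $x_a>y_a$, there is $b$, with $x_b<y_b$ or $b=0$, such that

$$
h(x)+h(y)\le h(x-e_a+e_b)+h(y+e_a-e_b).
$$

- **(M1)** The class is closed under adding linear functions, maximizing out coordinates, merging coordinates into their sum (maximizing over splits), and supremal convolution. In one variable it consists of the concave functions.
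- **(M2)** If $x$ and $y$ have equal coordinate sums, one can choose $b\ne0$.
- **(M3)** A point $x$ in the domain maximizes $h$ if and only if $h(x)\ge h(x-e_a+e_b)$ for all $a,b\in V\cup\{0\}$.

Fix a firm $i$ that can feasibly hire members; other firms contribute nothing below. Write $T=T_i$, $q=q_i$ and $c_j=c_{ij}$. Since $\eta=0$, we have $f_i(S)=\hat f(|S\cap K|,S\setminus K)$, and $\hat f$ is $M^\natural$-concave by (M1).

The first claim says that hiring one member displaces at most one other.

**Claim 7.** *Almost surely, for each $j\in K$ there are a real threshold $\tau_j$ and sets $T_j^{\rm in}\subseteq T_j^{\rm out}\subseteq K\setminus\{j\}$, none depending on $c_j$, with $|T_j^{\rm out}\setminus T_j^{\rm in}|\le1$ and*

$$
T=T_j^{\rm in}\cup\{j\}\ \text{ if } c_j<\tau_j,\qquad T=T_j^{\rm out}\ \text{ if } c_j>\tau_j .
$$

*Proof.* For $X\subseteq K$, let $U(X)$ be the greatest total output when $i$ hires exactly $X$ from $K$, before subtracting the shortfalls in row $i$. Then $T$ maximizes $U(X)-\sum_{l\in X}c_l$.

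Let $T^{\rm in}+j$ be the maximizer among sets containing $j$, and $T^{\rm out}$ the maximizer among the other sets. Both are almost surely unique, because $U$ does not depend on row $i$. Neither depends on $c_j$. Let $\tau_j$ be the value of $c_j$ at which they tie.

Let $\Phi$ be the supremal convolution of $\hat f$, the other firms' output functions, and the zero function on $\{0,1\}^W$, which represents unemployment. The count argument of $\hat f$ is kept as a separate coordinate. Then $\Phi$ is $M^\natural$-concave, and

$$
U(X)=\Phi\bigl(|X|,\ \mathbf 1_W-\mathbf 1_X\bigr).
$$

All these arguments have the same coordinate sum. Apply (M2) at coordinate $j$ to the arguments for $T^{\rm out}$ and $T^{\rm in}+j$. It shows that $U(T^{\rm in}+j)+U(T^{\rm out})$ is at most

$$
U(T^{\rm out}+j)+U(T^{\rm in})\qquad\text{or}\qquad U(T^{\rm out}+j-l)+U(T^{\rm in}+l)
$$

for some $l\in T^{\rm out}\setminus T^{\rm in}$. In either case the two new sets have the same total shortfall as the two old ones. The first new set contains $j$ and the second does not, so each is optimal in its class. By uniqueness, $T^{\rm out}$ equals $T^{\rm in}$ or $T^{\rm in}+l$. ∎

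The second claim relates the thresholds to salaries.

**Claim 8.** *Almost surely, if $q\ge1$, there is $z$ with $\bar v_l=z-c_l$ for all $l\in T$. Put $x_j=z-\bar v_j$. There are numbers $\sigma_j$, defined whenever $T_j^{\rm out}\neq\emptyset$ and not depending on $c_j$, such that*

$$
\tau_j\le x_j\le\min(c_j,\sigma_j)\qquad(j\in K\setminus T),
$$

*and at most one $j\in K\setminus T$ has $c_j<\sigma_j$.*

*Proof.* Write $v(S)=\sum_{j\in S}v_j$, and consider the following system in the unknowns $(z,v)$.

- Salaries are nonnegative and vanish for the unemployed, and every firm other than $i$ maximizes its profit at $\mu$.
- The pair $(q,\mu(i)\setminus K)$ maximizes $\hat f(m,S)-mz-v(S)$.
- $v_l+c_l\le z$ for $l\in T$, and $z\le v_j+c_j$ for $j\in K\setminus T$.

Every solution gives core salaries. Indeed, firm $i$'s profit from members $X$ and non-members $S$ is

$$
\bigl[\hat f(|X|,S)-|X|z-v(S)\bigr]+\sum_{l\in X}(z-v_l-c_l),
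$$

and $\mu(i)$ maximizes both terms.

Conversely, let $v$ be core salaries. By (M1), $h(m)=\max_S[\hat f(m,S)-v(S)]$ is concave. The sum $h'(m)$ of the $m$ smallest numbers $v_j+c_j$ is convex. The set $T$ attains $h'(q)$, and $q$ maximizes $h-h'$. Hence some $z$ is both a supergradient of $h$ and a subgradient of $h'$ at $q$. Then $(z,v)$ solves the system.

By (M3), the system is equivalent to a list of inequalities $\xi\le\xi'+\text{constant}$, where $\xi$ and $\xi'$ are unknowns or zero. It is bounded above because firms can hire nobody. Its greatest solution is therefore given by shortest-path distances from zero, in the graph with one arc $\xi'\to\xi$ for each inequality. The salary part of this solution is $\bar v$; take $z$ from the same solution. For $l\in T$, the only upper bound on $v_l$ is $z-c_l$, so it holds with equality.

Now let $j\in K\setminus T$. Clearly $x_j\le c_j$. If we lower $c_j$ to $x_j$, then $(z,\bar v)$ remains a solution and $\mu$ remains efficient. Thus $x_j\ge\tau_j$.

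The entry $c_j$ occurs only as the length of the arc $v_j\to z$. Delete this arc, and let $\sigma_j$ be the value of $z-v_j$ in the greatest solution of the remaining system, which is still bounded above. Since $\mu$ is the same for all $c_j>\tau_j$, this defines $\sigma_j$ from the other entries alone. The deletion does not change the distance to $v_j$ and cannot lower the distance to $z$. So $x_j\le\sigma_j$.

Finally, fix a shortest-path tree. It has only one arc entering $z$. Deleting any other arc into $z$ changes no distance, and for such an arc $\sigma_j=x_j\le c_j$. ∎

*Proof of Theorem 6.* For $a\ge0$ and any real $a'$, a shortfall $c$ satisfies

$$
\mathbb E\bigl(\min(c,a')-a\bigr)^+=\mathbb E\bigl[\rho(c);\ a<c<a'\bigr]. \tag{9}
$$

Both sides equal $\int_a^{a'}\Pr(c>x)\,dx$ if $a'>a$, and vanish otherwise. We apply (9) to $c_j$ while holding all other entries fixed, and denote this conditional expectation by $\mathbb E_j$.

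Let $y_j=\min(c_j,\tau_j)$. Then $y_j=x_j=c_j$ for $j\in T$, and $y_j=\tau_j\le x_j$ otherwise. When $q=0$, set $x_j=y_j$. By (9),

$$
\mathbb E_j\,y_j^+\le\gamma^{-1}\,\mathbb E_j\mathbf 1\{j\in T\}. \tag{10}
$$

By Claim 8,

$$
q(x_j^+-y_j^+)\le|T_j^{\rm out}|\,\bigl(\min(c_j,\sigma_j)-\tau_j^+\bigr)^+ ,
$$

where the right side is read as zero if $T_j^{\rm out}$ is empty. By (9), its expectation is at most $\gamma^{-1}\mathbb E[q;\ j\notin T,\ c_j<\sigma_j]$. At most one $j$ meets this condition, so

$$
\mathbb E\Bigl[q\sum_{j\in K}(x_j^+-y_j^+)\Bigr]\le\frac{\mathbb Eq}\gamma. \tag{11}
$$

The contribution of firm $i$'s employees to dispersion is

$$
P_i=\sum_{l\in T}\sum_{j\in K}(\bar v_l-\bar v_j)^+=\sum_{j\in K}\ \sum_{l\in T\setminus\{j\}}(x_j-c_l)^+ .
$$

Replacing each $x_j$ by $y_j$ lowers this sum by at most $q\sum_j(x_j^+-y_j^+)$. Next replace $T\setminus\{j\}$ by $T_j^{\rm in}$. By Claim 7 this removes at most one term for each $j$, and lowers the sum by at most $\sum_jy_j^+$. The result is

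$$
P_i'=\sum_{j\in K}\ \sum_{l\in T_j^{\rm in}}(y_j-c_l)^+ ,
$$

and (10) and (11) give $0\le\mathbb EP_i-\mathbb EP_i'\le2\,\mathbb Eq_i/\gamma$.

The set $T_j^{\rm in}$ does not depend on $c_j$. So (9) evaluates $\mathbb EP_i'$ exactly:

$$
\mathbb EP_i'=\mathbb E\sum_{j\in K}\sum_{l\in T_j^{\rm in}}\rho(c_j)\mathbf 1\{c_l<c_j<\tau_j\}
=\mathbb E\sum_{j,l\in T:\ c_l<c_j}\rho(c_j).
$$

Hence $\sum_i\mathbb EP_i'=k^2\,\mathbb EH_\rho/2$. Since unemployed members earn zero, $\sum_iP_i=k^2\Delta(\bar v)/2$. The first assertion follows from $\sum_iq_i\le k$.

For exponential shortfalls $\rho\equiv1/\gamma$, and so $\gamma H_\rho=H-k^{-2}\sum_iq_i$. This gives the second assertion. ∎

## 6 Applications

### 6.1 Correlated assignment games

When each firm has one position, $s$ and $H$ are at most $1/k$. The law of one price then holds for every group of similar workers, whatever the rest of the matrix looks like.

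**Corollary 9.** *Consider an assignment game with productivities $a_{ij}+\varepsilon_{ij}$. Here $a$ is any real matrix of any dimensions, and the $\varepsilon_{ij}\in[0,1]$ are independent with densities at least $\gamma$. Fix $k\ge10$ workers whose columns of $a$ differ entrywise by at most $\eta$. With probability at least $1-6/k$, their salaries differ by at most*

$$
C\Bigl(\eta+\frac1{\gamma k}\Bigr)\log k
$$

*in every core allocation. The expected maximum of $\Delta$ over the core is at most $C(\eta+1/(\gamma k))$.*

*Proof.* Condition on the other columns. Put $c_{ij}=1-\varepsilon_{ij}$ for members, and $f_i(S)=-\infty$ for $|S|\ge2$. Use part 2 of Theorem 1 with $t=\log k$, and integrate the tail bound in part 1. ∎

In particular, on the event in the corollary, a single unemployed member holds every member's salary below the displayed bound.

### 6.2 Concentrated and unconcentrated markets

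Let $c_{ij}=1-\varepsilon_{ij}$, where the $\varepsilon_{ij}$ are i.i.d. with a fixed distribution $G$ that has a continuous positive density $g$ on $[0,1]$. This is the noise assumed by Hassidim and Romm.

**Corollary 10.** *Take any sequence of markets with this noise, gross substitutes, $\eta=0$ and $k\to\infty$.*

1. *The maximum of $\Delta$ over the core tends to zero in probability if and only if $H$ does.*
2. *If $s\le\bar s$ almost surely for a deterministic sequence $\bar s\to0$, then*

$$
\mathbb E\Delta(\bar v)=(1+o(1))\,\frac{\mathbb EH}{g(1)}+O(1/k).
$$

*Proof.* Here $\rho(x)=G(1-x)/g(1-x)$, and we may take $\gamma=\min g$.

*Part 1.* If $H\to0$ in probability, so does $s\le\sqrt H$. Apply Theorem 1 with $t=\sqrt k$.

Conversely, suppose $\Delta(\bar v)\to0$ in probability. By (2) and Claim 8, $\Delta(\bar v)\le1$. So Theorem 6 gives $\mathbb EH_\rho\to0$.

Fix $\delta\in(0,1)$. Given the other entries, the event $j\in T_i$ is decreasing in $c_{ij}$. Therefore

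$$
\Pr(j\in T_i,\ c_{ij}>1-\delta)\le G(\delta)\Pr(j\in T_i).
$$

On average, at most $kG(\delta)$ used entries exceed $1-\delta$. Each belongs to at most $2k$ ordered pairs of colleagues. Thus

$$
\mathbb EH\le\frac1k+2G(\delta)+\frac{\mathbb EH_\rho}{\min_{[0,1-\delta]}\rho}.
$$

Let $k\to\infty$ and then $\delta\to0$.

*Part 2.* Use the notation of Section 5 for firm $i$. We always have $q\le|T_j^{\rm in}|+1$, with equality when $j\in T$. So (10) gives $\mathbb E[q\sum_jy_j^+]\le\mathbb Eq^2/\gamma$. Together with (11), this yields $\mathbb E[q\sum_jx_j]\le2\,\mathbb Eq^2/\gamma$.

Summed over firms, $q\sum_jx_j$ equals

$$
\sum_{l\in K\text{ employed}}\ \sum_{j\in K}\bigl(\bar v_l+c_{\mu(l)l}-\bar v_j\bigr)\ \ge\ k\sum_{l\in K\text{ employed}}c_{\mu(l)l}.
$$

Hence the used entries have expected sum at most $2k\,\mathbb EH/\gamma$. Each member belongs to at most $2\bar sk$ ordered pairs of colleagues. The expected number of such pairs involving a shortfall above $\delta$ is therefore at most

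$$
\frac{4\bar s\,k^2\,\mathbb EH}{\gamma\delta}=o(k^2\,\mathbb EH).
$$

The function $\rho$ is bounded and is continuous at zero, where it equals $1/g(1)$. So $\mathbb EH_\rho=(1+o(1))\mathbb EH/g(1)+O(1/k)$. Apply Theorem 6. ∎

### 6.3 Unbounded distributions

Hassidim and Romm (2014, Section 7) conjectured that firm-optimal salaries total $\Theta(n\log\log n)$ in a balanced market with exponential productivities. Here productivity has no ceiling, so the two main theorems do not apply. Claim 2 still does.

**Theorem 11.** *Consider an assignment game with $n$ firms, $n$ workers and i.i.d. standard exponential productivities $\alpha_{ij}$. With probability $1-O(n^{-1/2})$, the firm-optimal salaries satisfy*

$$
\sum_j|v_j-\log\log n|\le Cn .
$$

*In particular, on this event they total $n\log\log n+O(n)$.*

*Proof.* The efficient matching $\mu$ is perfect. Let $u_i=\alpha_{i\mu(i)}-v_{\mu(i)}$ be the profits, and put $A=\sum_ie^{-u_i}$. We show that $A$ has order $\log n$.

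*Upper bound on $A$.* The vector $v$ is the least solution of

$$
v_j\ge0,\qquad v_j\ge v_{\mu(i)}-\alpha_{i\mu(i)}+\alpha_{ij}.
$$

It is given by a tree of longest paths, which uses at most one unmatched entry in each column. Lowering entries outside the matching and this tree leaves $(\mu,u,v)$ unchanged.

Apply Claim 2 to $c=-\alpha$, with bounds $b_{ij}=-(u_i+v_j)$. We have

$$
\Lambda_{ij}(b_{ij})=-\log(1-e^{-u_i-v_j})\ge e^{-u_i-v_j}.
$$

The whole matrix has a certificate of size $2n$, and each column has one of size two. By Markov's inequality, with probability $1-O(1/n)$,

$$
A\sum_je^{-v_j}\le4n\qquad\text{and}\qquad Ae^{-v_j}\le4\log n+3\ \text{ for all } j. \tag{12}
$$

Some salary is zero by minimality, so $A\le4\log n+3$.

*Lower bound on $A$.* Add one worker with an independent column. By symmetry she is unemployed with probability $1/(n+1)$. If her productivity at each firm $i$ is at most $u_i$, the old allocation stays in the core, so almost surely she is unemployed. Hence

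$$
\mathbb E\prod_i(1-e^{-u_i})\le\frac1{n+1}.
$$

With probability at least $1-n^{-1/2}$, the product is at most $n^{-1/2}$. If all $u_i\ge1$, then $-\log(1-e^{-u_i})\le2e^{-u_i}$, and so $A\ge\frac14\log n$.

To handle a small profit, let $J_i$ be the set of workers $j$ with $\alpha_{ij}\le\frac12\log n$ and $\max_{i'\ne i}\alpha_{i'j}\le\log n$. For fixed $i$, the variables $e^{\alpha_{ij}}\mathbf 1\{j\in J_i\}$ are independent and lie in $[0,\sqrt n]$. Their mean is

$$
\tfrac12(\log n)(1-1/n)^{n-1}\ge\tfrac16\log n .
$$

By Chernoff's bound, with probability $1-O(1/n)$ every $i$ satisfies $\sum_{j\in J_i}e^{\alpha_{ij}}\ge\frac1{10}n\log n$.

For $j\in J_i$, the core inequality $v_j\ge\alpha_{ij}-u_i$ gives $u_{\mu(j)}\le\log n-\alpha_{ij}+u_i$. Summing $e^{-u_{\mu(j)}}$ over $J_i$ yields $A\ge\frac1{10}e^{-u_i}\log n$. Thus $A\ge\frac1{30}\log n$, whether or not some $u_i$ is below one.

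*Salaries.* By (12) and the lower bound on $A$,

$$
\sum_j(\log\log n-v_j)^+\le(\log n)\sum_je^{-v_j}\le120n. \tag{13}
$$

By Jensen's inequality and the upper bound on $A$,

$$
\sum_iu_i\ge n\log(n/A)\ge n\log n-n\log\log n-O(n).
$$

Total output is at most the sum of the row maxima. These are independent, with mean at most $\log n+1$ and variance below two. So total output is at most $n\log n+2n$ with probability $1-O(1/n)$. Subtracting profits gives $\sum_j(v_j-\log\log n)\le O(n)$. Together with (13), this proves the theorem. ∎

## 7 Conclusion

For the noise of Section 3, one price does not require symmetric firms, a separable technology or substitutability. It is enough that interchangeable workers are spread over many employers. Under gross substitutes and exponential shortfalls, the Herfindahl index also gives the expected dispersion of worker-optimal salaries, up to $O(1/k)$. An association between concentration and unequal pay among similar workers can therefore arise without search frictions or strategic wage setting.

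Two questions remain open. Theorem 6 concerns expectations, and we have not shown that the ratio $\Delta(\bar v)/H$ concentrates when $kH$ is large. It also concerns one end of the core, and a corresponding formula for firm-optimal salaries would be of interest.
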